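\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[title]{appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{de}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\prf}{\par\noindent{\bf Proof. }}
\newcommand{\prfof}[1]{\par\medskip\noindent{\bf Proof of #1. }}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\title{Transformers Represent Maxout Networks of Any Rank
with Optimal Depth and Parameter Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu, Yang and Zhou showed that a hardmax Transformer on $T$ tokens can represent,
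on a compact set, any maxout network of depth $D$ and rank $p$ with $W$ weights,
using $\cO(W)$ nonzero parameters and $3\lceil (p-1)/(T-1)\rceil D$ blocks.
In this paper, we remove the rank from the depth.
For every $p$ and $T$, we show that $9D$ blocks and $\cO(W)$ nonzero parameters
suffice, with an absolute implied constant.
The representation is exact on the whole input space, and replacing hardmax by
softmax with scaling parameter $\lambda$ causes an error of order $1/\lambda$ on
compact sets.
We prove matching lower bounds for the number of parameters and, at that number of
parameters, for the depth.
We also show that softmax Transformers represent the same networks with no error
at any fixed $\lambda$, again with $\cO(W)$ nonzero parameters, at a depth larger
by a factor logarithmic in the width and still independent of the rank.
\end{abstract}

\section{Introduction}\label{sec:intro}

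One way to understand what a Transformer~\cite{vaswani} can compute is to ask how
cheaply it can reproduce a feedforward network acting on the flattened input
sequence. Maxout networks~\cite{goodfellow} are a natural target. Each of their
neurons takes the maximum of $p$ affine functions, where $p$ is called the rank.
Rank two covers ReLU networks, while large ranks arise as soon as one approximates
convex functions or represents general continuous piecewise linear (CPWL)
functions.

Gu, Yang and Zhou~\cite[Theorem~3.5 and Remark~3.6]{gyz} proved that a maxout
network of depth $D$, rank $p$ and $W$ weights is represented on any compact set by
a hardmax Transformer on $T$ tokens with $\cO(W)$ nonzero parameters and depth
\begin{equation}\label{eq:gyz}
L=3\Bigl\lceil\frac{p-1}{s-1}\Bigr\rceil D,\qquad 2\le s\le T.
\end{equation}
Their attention heads take maxima across tokens, so one head compares at most $T$
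numbers. The resulting depth is linear in $p$, and it becomes exponential in the
input dimension in their applications to convex and CPWL functions.

Arranging the comparisons in a tree lowers the depth to $\cO(D\log p)$.
The recent two-hidden-layer ReLU networks for the maximum~\cite{brunck,zimmermann}
lower it to $\cO(D)$, but use far more than $W$ parameters.
We ask whether depth $\cO(D)$ and size $\cO(W)$ can be had together.
There is an apparent obstacle: the maximum of $p$ arbitrary numbers cannot be found
exactly in constant depth and linear size, either by deterministic comparison
algorithms~\cite{valiant} or by ReLU networks~\cite{safran}.
However, when $p$ is much larger than the number $w$ of inputs of a neuron, its $p$
arguments are not arbitrary. They can be ordered in at most $p^{2w}$ ways.
This is few enough that the random choices of a randomized selection algorithm can
be fixed once, so that it is correct on every input.

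Our results are the following.
\begin{itemize}
\item Every maxout network as above is represented on the whole input space by a
hardmax Transformer with $9D$ blocks and $\cO(W)$ nonzero parameters
(Theorem~\ref{thm:main}). The softmax error of order $1/\lambda$ obtained
in~\cite{gyz} is retained.

\item With softmax attention at any fixed $\lambda>0$, the representation can be
made exact with $\cO(W)$ nonzero parameters. The depth grows by a factor
logarithmic in the width and remains independent of $p$ (Theorem~\ref{thm:soft}).

\item The first result is optimal up to absolute constants when the hidden width is
at least five and at least the input dimension. At least $W/100$ nonzero parameters
are needed at any depth (Theorem~\ref{thm:lowP}), and a hardmax Transformer with
$\cO(W)$ nonzero parameters needs depth proportional to $D$
(Theorem~\ref{thm:lowL}).
\end{itemize}

\subsection{Related Works}

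\paragraph{Expressive capacity of feedforward neural networks.}
Every CPWL function on $\R^w$ is a signed sum of maxima of $w+1$ affine
functions~\cite{wangsun}. For a maximum of $p$ affine functions,
$\cO(p^{w+1})$ terms suffice~\cite{hertrich}, and
Brandenburg et al.~\cite{brandenburg} interpolate between this construction and the
binary tree. Brunck et al.~\cite{brunck} proved that two hidden ReLU layers
represent every CPWL function, and Zimmermann~\cite{zimmermann} gave such a network
of size $2^{\cO(s\log s)}$ for the maximum of $s$ numbers.
For approximation in the mean, Safran et al.~\cite{srv} obtained linear width at
depth $\cO(\log\log s)$, and Dutta et al.~\cite{dutta} obtained linear width at
constant depth. The latter construction narrows the inputs down to a small
candidate set, as ours does. Its guarantee concerns uniformly random inputs and
counts neurons, whereas we need equality at every input and count weights.
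Our depth lower bound adapts the oscillation count of Telgarsky~\cite{telgarsky}.

\paragraph{Expressive capacity of Transformers.}
Universal approximation by Transformers goes back to Yun et al.~\cite{yun}.
The closest work to ours is~\cite{gyz}. We use its model and its count of nonzero
parameters, as well as its auxiliary token, its one-hot position rows and its way
of cancelling residual terms.
De Feo~\cite{defeo} showed that softmax Transformers realize shallow networks
exactly on the whole input space, by undoing the mixing of tokens with the output
projection, and extended this to deep feedforward sublayers. Our first attention
layer uses the same principle. Such a transfer result inherits the depth and size
of the network it is given, so it does not by itself resolve the question above.

\paragraph{Parallel selection.}
We use several classical tools. The tournament with doubly exponential group sizes
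is due to Valiant~\cite{valiant}, and selection in constantly many rounds by random
sampling to Reischuk~\cite{reischuk}. Choosing one sample that works for all points
of a low-dimensional space is the $\varepsilon$-net method~\cite{clarkson,hw}.
Isolating entries of a sparse vector by repeated hashing is standard in
sketching~\cite{cm}. The fact that a finite set of linear forms can take only
dimension-many widely separated magnitudes at a point is in the spirit of Frank and
Tardos~\cite{ft}.

\subsection{Organization of This Paper}
Section~\ref{sec:pre} fixes the notation and the model.
Section~\ref{sec:upper} states the representation theorems, and
Section~\ref{sec:lower} the lower bounds.
Section~\ref{sec:concl} lists what remains open.
Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
\begin{itemize}
\item We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$, applied entrywise.
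The sign function satisfies $\sgn(0)=0$.
\item For a vector or a matrix, $\|\cdot\|$ is the largest absolute value of an
entry. We identify $\R^{n\times T}$ with $\R^{nT}$ by stacking columns.
\item All constants implied by $\cO(\cdot)$ are absolute. Other constants are
written $C(\cdot)$ or $c(\cdot)$, with their dependence shown.
\item A map is CPWL if it is continuous and agrees at each point with one of
finitely many affine maps, called its \emph{pieces}.
\item Throughout, $T\ge2$ and $p\ge2$.
\end{itemize}

\subsection{Transformer Networks}
The model is that of~\cite{gyz}.

\paragraph{Transformer Block.}
A block maps $Z\in\R^{d\times(T+1)}$ to $Z''$, where
\[
\begin{aligned}
Z'&=Z+\sum_{h=1}^H W_O^hW_V^hZ\,\sigma\bigl[(W_K^hZ)^\top W_Q^hZ\bigr],\\
Z''&=Z'+W_2\bigl(W_1Z'+\bm b_1\bm 1^\top\bigr)_++\bm b_2\bm 1^\top .
\end{aligned}
\]
Here $W_K^h,W_Q^h,W_V^h\in\R^{k\times d}$, $W_O^h\in\R^{d\times k}$,
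$W_1\in\R^{r\times d}$ and $W_2\in\R^{d\times r}$. The activation $\sigma$ acts on
columns. It is either the hardmax $\sigma_H$, which spreads unit mass uniformly
over the largest entries, or the softmax
$[\sigma_S^\lambda(\bm x)]_i=e^{\lambda x_i}/\sum_je^{\lambda x_j}$ with
$\lambda>0$.

\paragraph{Transformer Network.}
The input $X\in\R^{n\times T}$ is extended by a zero auxiliary token and embedded as
$A\,(X,\bm 0)+B$, with $A\in\R^{d\times n}$ and $B\in\R^{d\times(T+1)}$.
Then $L$ blocks and a readout matrix in $\R^{m\times d}$ are applied, and the
auxiliary column is discarded. The resulting class is
$\mathcal{TFN}_{n,m}(L,d,k,H,r)$, with a superscript ``hard'' for hardmax.
A pair $\N_H,\N_S^\lambda$ denotes networks with the same parameters and the
activations $\sigma_H,\sigma_S^\lambda$.
We write $P(\N)$ for the number of nonzero parameters of $\N$, including those of
the embedding and the readout.

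\section{Representation of Maxout Networks by Transformers}\label{sec:upper}

A rank-$p$ maxout neuron with $w$ inputs computes
$\bm x\mapsto\max_{j\in[p]}a_j(\bm x)$, where $a_1,\dots,a_p$ are affine functions
on $\R^w$. It has $\omega p$ weights, where $\omega=w+1$.
Let $\M=\M(n,m,T,p,D)$ be the class of maps $\R^{n\times T}\to\R^{m\times T}$
computed by $D$ fully connected layers of $mT$ such neurons each. Put
\[
W:=mTp\,\bigl[(nT+1)+(D-1)(mT+1)\bigr],\qquad
\bar\omega:=\max\{n,m\}\,T+1 .
\]
Thus $W$ is the number of weights of the maxout network.

\begin{thm}[Representation of Deep Maxout Networks of Any Rank]\label{thm:main}
Every $f\in\M$ is computed on all of $\R^{n\times T}$ by a network
\[
\begin{aligned}
\N_H\in\mathcal{TFN}^{\mathrm{hard}}_{n,m}\bigl(
&L=9D,\\
&d=\cO(n+mTp),\\
&k=1,\\
&H=\cO(nT+mTp),\\
&r=\cO(mTp\min\{p,\bar\omega\})\bigr)
\end{aligned}
\]
with $P(\N_H)=\cO(W)$. For all $\lambda\ge1$ and $X\in\R^{n\times T}$, its softmax
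version obeys
\begin{equation}\label{eq:softerr}
\|\N_S^\lambda(X)-f(X)\|\le C(f)\bigl(\lambda^{-1}+e^{-\lambda}\|X\|\bigr).
\end{equation}
\end{thm}

\paragraph{Proof Sketch.}
The computation takes place on the auxiliary token. Each neuron is given nine
blocks and a budget of $\cO(\omega p)$ parameters.

\paragraph{Step 1: Attention as a sign gate.}
The difference of two heads with opposite queries computes $\sgn(\alpha)\beta$,
where $\alpha$ and $\beta$ are affine functions of the auxiliary token
(Lemma~\ref{lem:compile}).

\paragraph{Step 2: A maximum in two blocks.}
Sign gates locate the first maximizer among $s$ numbers, and a telescoping sum
returns its value. This takes two blocks and $\cO(s^2)$ parameters, with no relation
required between $s$ and $T$. Under softmax the telescoping sum is still a convex
combination, concentrated on nearly maximal entries, so near-ties do no harm
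(Lemma~\ref{lem:max}).

\paragraph{Step 3: From quadratic to linear size.}
If $p\le\omega^{15}$, four rounds of a tournament with groups of sizes
$\omega,\omega^2,\omega^4,\omega^8$ fit the budget.
If $p>\omega^{15}$, we first compute the maximum $v$ of a fixed sample of about
$p^{3/4}$ of the $a_j$. At every input, few of the numbers $u_j=(a_j-v)_+$ are
nonzero. We hash them $\cO(\omega)$ times into $\cO(\sqrt p)$ buckets in total, so
that at every input a largest one is the only nonzero entry of some bucket.
The quantity $\sum_{j\in B}(2u_j-\sum_{i\in B}u_i)_+$ equals $\max_ju_j$ for that
bucket $B$ and is no larger for any other (Lemma~\ref{lem:sample}).
Step~2 then finishes at cost $\cO(p)$.

\begin{remark}\label{rem:depth}
If $p\le(\min\{n,m\}T+1)^{2^\tau-1}$ for some $\tau\in[4]$, the proof gives
$L=(2\tau+1)D$. Hence $3D$ blocks suffice for $p\le T$, and $5D$ for
$p\le(T+1)^3$. The depth therefore never exceeds~\eqref{eq:gyz}, and it is strictly
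smaller whenever $p>T$. Up to sign, each nonzero parameter is a weight of the maxout
network or one of $\frac12,1,2$, so \eqref{eq:softerr} does not rely on rescaling
the attention scores.
\end{remark}

\begin{remark}
As in~\cite{gyz}, size means the number of nonzero parameters. Our layers can be
wider than those of~\cite{gyz}, whose dimensions stop growing once $p>T$.
By Theorem~\ref{thm:lowP}, some layer dimension must grow with $p$ if the depth
does not. We do not claim that the bounds on $d$, $H$ and $r$ are optimal.
\end{remark}

The softmax error in Theorem~\ref{thm:main} can be removed altogether without
changing the order of the parameter count.

\begin{thm}[Exact Representation with Softmax Attention]\label{thm:soft}
For every $f\in\M$ and every $\lambda>0$, there is a Transformer $\N$ with
activation $\sigma_S^\lambda$ and
\[
L=\cO\bigl(D\log\min\{p,\bar\omega\}\bigr),\qquad k=1,\qquad P(\N)=\cO(W)
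\]
such that $\N=f$ on all of $\R^{n\times T}$.
\end{thm}

The proof keeps the sampling and hashing of Step~3, which give the linear size.
Step~2 is replaced by ReLU layers that produce $\omega$ lower bounds for the
maximum, one of which is exact (Lemma~\ref{lem:scales}). Unlike those of
Theorem~\ref{thm:main}, the weights in these layers can be extremely large.

\begin{remark}\label{rem:log}
The logarithm comes from computing maxima of $\omega$ numbers by binary trees.
For $p>\omega^{15}$ there are $\cO(p^{3/4})$ such maxima per neuron. Each is also
computed by a ReLU network with two hidden layers and $2^{\cO(\omega\log\omega)}$
weights~\cite[Theorem~1]{zimmermann}. So Theorem~\ref{thm:soft} holds with
$L=\cO(D)$ once $p\ge\bar\omega^{\,C\bar\omega}$, for an absolute constant $C$.
\end{remark}

The approximation of convex Lipschitz functions in~\cite[Corollary~3.6]{gyz} uses a
single maxout layer of rank $p$. By Theorem~\ref{thm:main}, its error bound, of
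order $p^{-2/(nT)}$, is attained with nine blocks for every $p$.
For a CPWL map with $N$ linear regions, \cite[Theorem~4.2]{gyz} uses
$3\lceil(N^{2nT+1}-1)/(T-1)\rceil$ blocks and on the order of $mnT^2N^{2nT+1}$
nonzero parameters. Such a map has at most $N$ pieces, and Steps~1 and~2 already
reduce both quantities.

\begin{coro}[Representation of CPWL Functions]\label{cor:cpwl}
Every CPWL map $f:\R^{n\times T}\to\R^{m\times T}$ with at most $N$ pieces is
computed on all of $\R^{n\times T}$ by a hardmax Transformer $\N_H$ with
\[
L=6,\qquad k=1,\qquad P(\N_H)=\cO\bigl(mnT^2N^{4(nT+1)/3}\bigr),
\]
whose softmax version satisfies~\eqref{eq:softerr}.
\end{coro}

\section{Lower Bounds for Transformer Networks}\label{sec:lower}

We first show that the order of the parameter count cannot be lowered, even if the
depth is unrestricted and only arbitrarily accurate approximation is required.

\begin{thm}[Number of Parameters]\label{thm:lowP}
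Let $mT\ge5$, and let $\Omega\subset\R^{n\times T}$ have nonempty interior.
There are $f\in\M$ and $\epsilon>0$ with the following property. Every Transformer
$\N$, of any architecture and with activation $\sigma_H$ or any $\sigma_S^\lambda$,
such that $\sup_{X\in\Omega}\|\N(X)-f(X)\|<\epsilon$, has $P(\N)\ge W/100$.
\end{thm}

The bound on the depth follows by counting linear regions along a segment.

\begin{thm}[Depth]\label{thm:lowL}
Let $K=2\lfloor mT/2\rfloor(p-1)+1$. There is $f\in\M$ such that every hardmax
Transformer with $L\ge1$ blocks and $P$ nonzero parameters that equals $f$ on
$[0,1]^{n\times T}$ satisfies
\begin{equation}\label{eq:regions}
\Bigl(1+\frac{(T+1)^3P}{L}\Bigr)^{2L}\ge K^D .
\end{equation}
Consequently, for every $\gamma\ge1$ there is $c(\gamma)>0$ such that
$P\le D\,(mTp)^\gamma$ implies $L\ge c(\gamma)D$.
\end{thm}

\begin{remark}
If $n\le m$, then $W\le D(mTp)^2$, so $P=\cO(W)$ forces $L\ge cD$ with an absolute
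$c>0$. Thus, for $n\le m$ and $mT\ge5$, the depth and the parameter count in
Theorem~\ref{thm:main} are simultaneously optimal up to absolute constants, for all
$p$ and $D$.
\end{remark}

\section{Conclusions}\label{sec:concl}
A hardmax Transformer reproduces a maxout network with only a constant-factor loss
in depth and in the number of nonzero parameters, whatever the rank and the sequence
length, and in general it cannot do better. Softmax attention achieves exactness
with the same order of parameters and a depth bound that is also free of the rank.

Three questions are left open. We do not know whether the logarithm in
Theorem~\ref{thm:soft} is needed outside the range of Remark~\ref{rem:log}.
Our depth lower bound covers hardmax attention only. Finally, we do not know
whether depth $\cO(D)$ is compatible with $\cO(W)$ parameters when zero entries of
the weight matrices are counted too.

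\begin{appendices}

\section{Proof of Theorem~\ref{thm:main}}

We describe the computation on a single vector and then transfer it to a
Transformer.

\begin{de}[Programs]
A \emph{stage} maps a state $\bm z$ to a new state, possibly of another dimension,
in two steps. It first computes $\bm y=M_2(M_1\bm z+\bm b)_+$; the entries of
$(M_1\bm z+\bm b)_+$ are its \emph{hidden units}. It then applies a list of
\emph{gates} simultaneously. A gate adds $\sgn(\alpha(\bm y))\,\beta(\bm y)$ to one
coordinate of $\bm y$, where $\alpha$ and $\beta$ are affine.

A \emph{program} is an affine map followed by one or more stages. Its output
consists of designated coordinates of the last state. The \emph{size} of a program,
or of a sequence of stages, is the total number of nonzero coefficients, gates and
state coordinates.
\end{de}

Since $t=(t)_+-(-t)_+$, a stage can copy a coordinate at cost $\cO(1)$, and it can
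evaluate an affine function of $w$ coordinates with two hidden units at cost
$\cO(w+1)$.

Define
\[
\theta_\lambda(t)=\frac{e^{\lambda t}}{e^{\lambda t}+T},\qquad
g_\lambda(t)=\theta_\lambda(t)-\theta_\lambda(-t),\qquad
\kappa_\lambda=\frac{e^\lambda-1}{e^\lambda+T}.
\]
The function $g_\lambda$ is odd and strictly increasing, with values in $(-1,1)$,
and
\begin{equation}\label{eq:g}
1-g_\lambda(t)\le(T+1)e^{-\lambda t}\quad(t\ge0),\qquad
0<1-\kappa_\lambda\le(T+1)e^{-\lambda}.
\end{equation}

\begin{lem}\label{lem:compile}
Consider a program from $\R^{nT}$ to $\R^{mT}$ with $S$ stages and size $\Sigma$.
Suppose its states after the initial affine map have dimension at most $d_0$, and
each stage has at most $r_0$ hidden units and $H_0$ gates. Then it is computed on
all inputs by a hardmax Transformer $\N_H$ with
\[
\begin{gathered}
L=S+1,\qquad d=n+m+T+1+d_0,\qquad k=1,\\
H=2\max\{nT,H_0+mT\},\qquad r=r_0+2d_0,
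\end{gathered}
\]
and $P(\N_H)=\cO(\Sigma+(n+m)T)$. The network $\N_S^\lambda$ computes the same
program with three changes:
\begin{enumerate}
\item[(i)] the input is multiplied by $\kappa_\lambda$;
\item[(ii)] every gate uses $g_\lambda$ in place of $\sgn$;
\item[(iii)] in the last stage, the gate values are added to $g_\lambda(1)\bm y$ in
place of $\bm y$.
\end{enumerate}
\end{lem}

\prf
Write $*=T+1$ for the auxiliary position. The embedding has $n$ input rows holding
$(X,\bm0)$, then $T+1$ position rows $\bm\delta_1,\dots,\bm\delta_*$ forming the
identity matrix, $d_0$ work rows, and $m$ output rows. Initially the work rows of
token $*$ hold the constant term of the initial affine map, and all other work and
output entries are zero. The work entries of tokens $1,\dots,T$ will stay zero, and
those of token $*$ will hold the state, padded with zeros.

A head of size one has a key row, a query row and a value row, each a linear
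combination of rows of its input. At a token with query zero, it returns the mean
of the value row under either activation. We use heads in pairs with the same value
row, opposite output projections, and query rows supported on one token. Such a
pair changes that token only.

\emph{Loading the input.}
For each entry $X_{it}$, the first attention layer has a pair with value row equal
to the $i$-th input row, query row $\bm\delta_*$, and key rows $\bm\delta_t$ and
$\bm\delta_*$. At token $*$ the difference of the two heads is $X_{it}$ under
hardmax. Under softmax it is
\[
\frac{e^\lambda X_{it}+\sum_{t'\ne t}X_{it'}}{e^\lambda+T}
-\frac{\sum_{t'}X_{it'}}{e^\lambda+T}=\kappa_\lambda X_{it}.
\]
The output projections are plus and minus the corresponding column of the initial
affine map, placed in the work rows. This produces the first state.

\emph{Hidden units.}
For $\ell\in[S]$, the feedforward layer of block $\ell$ adds
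$M_2(M_1\bm z+\bm b)_+-(\bm z)_++(-\bm z)_+$ to the work rows, with the
coefficients of stage $\ell$. We supply $\bm b$ as a weight on the row
$\bm\delta_*$ and set the biases of the layer to zero. Then $\bm z$ is replaced by
$\bm y$ at token $*$, and the other tokens are unchanged.

\emph{Gates.}
The gates of stage $\ell$ go into the attention layer of block $\ell+1$. The rows
$\alpha(\bm y)\bm\delta_*$ and $\beta(\bm y)\bm\delta_*$ are linear combinations of
the work rows and $\bm\delta_*$. Use them as key and value for a pair with query
rows $\bm\delta_u$ and $-\bm\delta_u$. At token $u$, the two softmax heads put
weights $\theta_\lambda(\pm\alpha(\bm y))$ on token $*$, so the pair returns
$g_\lambda(\alpha(\bm y))\beta(\bm y)$. Under hardmax, $\theta_\lambda(t)$ is
replaced by $1$, $1/(T+1)$ or $0$ according as $t$ is positive, zero or negative,
and the pair returns $\sgn(\alpha(\bm y))\beta(\bm y)$.

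For $\ell<S$, take $u=*$ and write to the work row targeted by the gate. For
$\ell=S$, a gate targeting output coordinate $(i,t)$ uses $u=t$ and writes to output
row $i$, and gates with other targets are dropped. One more gate per output
coordinate, with $\alpha=1$, delivers the corresponding entry of $\bm y$; this
accounts for (iii). The last feedforward layer is zero and the readout selects the
output rows.

Each coefficient, gate and state coordinate gives $\cO(1)$ nonzero parameters, and
$\cO((n+m)T)$ others are used.
\eop

\begin{lem}\label{lem:max}
For every $s\ge1$, the maximum of $\bm z\in\R^s$ is computed by two stages of size
$\cO(s^2)$, with $\cO(s^2)$ hidden units, $\cO(s)$ gates and $\cO(s)$ state
coordinates. If $\sgn$ is replaced by $g_\lambda$, the error at any $\bm z$ is at
most
\[
\frac{\ln(2T+2)}{\lambda}+2(T+1)e^{-\lambda}\|\bm z\| .
\]
\end{lem}

\prf
Let $g$ be $\sgn$ or $g_\lambda$, and put
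\begin{equation}\label{eq:excess}
E_j=\sum_{h=1}^s(z_h-z_j)_+ .
\end{equation}
Then $E_j\ge\max(\bm z)-z_j$, and $E_j=0$ exactly when $j$ is a maximizer.
The first stage copies $\bm z$, computes the $E_j$, and uses gates with $\beta=1$ to
store $g(E_j)$ in new coordinates. The second stage copies $\bm z$, computes
\[
\chi_j=\bigl(1-2g(E_j)\bigr)_+,\qquad G_j=\chi_1+\dots+\chi_j,
\]
and uses $s-1$ gates to output
\[
\mu=\frac{z_1+z_s}{2}+\sum_{j=1}^{s-1}g(2G_j-1)\,\frac{z_j-z_{j+1}}{2}.
\]
The size bounds are immediate.

Set $G_0=0$ and $c_j=(1+g(2G_j-1))/2$ for $0\le j\le s$. Let $\bar c_0=0$,
$\bar c_s=1$, and $\bar c_j=c_j$ otherwise. The sequence $\bar c_j$ is
nondecreasing, and summation by parts gives
\[
\mu=\sum_{j=1}^s(\bar c_j-\bar c_{j-1})z_j .
\]
So $\mu$ is a convex combination of the $z_j$. A maximizer has $\chi_j=1$, whence
$G_s\ge1$. If $\chi_j=0$, then $c_j=c_{j-1}$. The total weight of the indices with
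$\chi_j=0$ is therefore at most $c_0+(1-c_s)\le1-g(1)$.

For $g=\sgn$ this weight is zero, and $\chi_j>0$ only for maximizers. Thus
$\mu=\max(\bm z)$. For $g=g_\lambda$, the inequality $\chi_j>0$ means
$g_\lambda(E_j)<\frac12$, so \eqref{eq:g} gives
$\max(\bm z)-z_j\le E_j<\ln(2T+2)/\lambda$. The other indices have total weight at
most $(T+1)e^{-\lambda}$, and each has $\max(\bm z)-z_j\le2\|\bm z\|$.
\eop

The next lemma is where the dimension of the input is used.

\begin{lem}\label{lem:sample}
Let $a_1,\dots,a_p$ be affine functions on $\R^w$, let $\omega=w+1$, and suppose
$p>\omega^{15}$. There are a nonempty set $R\subset[p]$ and sets
$B_1,\dots,B_J\subset[p]$ with
\[
|R|\le\lceil p^{3/4}\rceil,\qquad J=\cO(p^{1/2}),\qquad
\sum_{i=1}^J|B_i|=20\,\omega p,
\]
for which the following holds. Define functions on $\R^w$ by
\[
v=\max_{j\in R}a_j,\qquad u_j=(a_j-v)_+,\qquad
U_i=\sum_{j\in B_i}u_j,\qquad \psi_i=\sum_{j\in B_i}(2u_j-U_i)_+ .
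\]
Then, at every point of $\R^w$,
\begin{equation}\label{eq:identity}
\max_{j\in[p]}a_j=\max_{i\in[J]}\,(v+\psi_i).
\end{equation}
\end{lem}

\prf
\emph{Counting orderings.}
Let $\phi(q,w)$ be the largest number of sign vectors in $\{-,0,+\}^q$ attained by
$q$ affine functions on $\R^w$. The set of points with a given sign vector is convex
and relatively open. A further function splits it into at most three parts, and
splits it only if the function is nonconstant and its zero hyperplane meets the set.
Hence $\phi(q,w)\le\phi(q-1,w)+2\phi(q-1,w-1)$. With $\phi(0,w)=\phi(q,0)=1$,
induction gives $\phi(q,w)\le(2q+1)^w$. The $\binom p2$ differences $a_i-a_j$
therefore have at most $p^{2w}$ sign vectors, which we call \emph{patterns}.
For each pattern, fix a listing of $[p]$ along which the values $a_j$ are
nonincreasing.

\emph{The sample.}
Let $Q=\lceil2\omega p^{1/4}\ln p\rceil$, and let $R$ consist of
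$\lceil p^{3/4}\rceil$ independent uniform draws from $[p]$. If $Q\le p$, then $R$
misses the first $Q$ indices of a given listing with probability at most
$\exp(-Qp^{-1/4})\le p^{-2\omega}$. Since $p^{2w-2\omega}<1$, some $R$ meets the
first $Q$ indices of every listing. Fix this $R$. Then
\[
I(\bm x):=\{j:u_j(\bm x)>0\}
\]
has fewer than $Q$ elements for every $\bm x$. If $Q>p$, this is true for any
choice of the draws. Note that $I(\bm x)$ depends only on the pattern of $\bm x$.

\emph{The buckets.}
Let $b=\lceil Qp^{1/10}\rceil$ and choose $20\omega$ independent uniform maps
$[p]\to[b]$. Their fibers, including empty ones, are the sets $B_i$. Thus
$\sum_i|B_i|=20\omega p$, and $\omega<p^{1/15}$ gives
\[
J=20\omega b=\cO(\omega^2p^{7/20}\ln p)=\cO(p^{29/60}\ln p)=\cO(p^{1/2}).
\]
Consider a pattern with $I\ne\emptyset$, and let $j^*\in I$ be the first index of
its listing. Under one map, $j^*$ shares its fiber with another element of $I$ with
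probability at most $Q/b\le p^{-1/10}$. This happens under all the maps with
probability at most $p^{-2\omega}$. By a second union bound we can fix the maps so
that, for every such pattern, some $i$ has $B_i\cap I=\{j^*\}$.

\emph{The identity.}
Fix $\bm x$. As the $u_j$ are nonnegative, at most one $j\in B_i$ has $2u_j>U_i$,
and for it $2u_j-U_i\le u_j$. Hence $0\le\psi_i\le\max_ju_j$ for all $i$.
If $I(\bm x)=\emptyset$, all these numbers are zero. Otherwise a bucket with
$B_i\cap I(\bm x)=\{j^*\}$ has $\psi_i=u_{j^*}=\max_ju_j$.
Since $\max_ja_j=v+\max_ju_j$, we obtain~\eqref{eq:identity}.
\eop

\prfof{Theorem~\ref{thm:main}}

\medskip\noindent\textbf{(1) Hardmax Case.}
Consider one neuron with $w$ inputs, and suppose the state contains the values
$a_1,\dots,a_p$. We claim that eight stages compute their maximum with size
$\cO(\omega p)$, using per stage $\cO(p)$ state coordinates, $\cO(p)$ gates and
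$\cO(p\min\{p,\omega\})$ hidden units.

Suppose first that $p\le\omega^{15}$. In round $i\in[4]$, split the current values
into as few groups of size at most $\omega^{2^{i-1}}$ as possible, and apply
Lemma~\ref{lem:max} to each group. Before round $i$ there are
\[
p_i=\bigl\lceil p/\omega^{2^{i-1}-1}\bigr\rceil
\]
values. So one value remains after $\tau$ rounds if $p\le\omega^{2^\tau-1}$, and in
particular after four rounds. If $p_i\ge2$, then $p_i\le2p/\omega^{2^{i-1}-1}$, and
the squared group sizes sum to at most $p_i\omega^{2^{i-1}}\le2\omega p$. If
$p_i=1$, the sum is $1$. It is also never more than $p^2$. This proves the claim in
the first case.

Suppose now that $p>\omega^{15}$, and apply Lemma~\ref{lem:sample}. Split $R$ into
$\cO(p^{1/2})$ groups of size at most $\lceil p^{1/4}\rceil$.
\begin{itemize}
\item Stages 1 and 2 compute the group maxima, and stages 3 and 4 compute their
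maximum $v$. By Lemma~\ref{lem:max} this has size $\cO(p)$, including the copying of
$a_1,\dots,a_p$.
\item Stage 5 computes all $u_j$ and $U_i$ and copies $v$. Stage 6 computes all
$v+\psi_i$. Their size is $\cO(p+\sum_i|B_i|)=\cO(\omega p)$, and their states have
$\cO(p)$ coordinates.
\item Stages 7 and 8 compute the maximum of the $J$ values $v+\psi_i$, with size
$\cO(J^2)=\cO(p)$.
\end{itemize}
By~\eqref{eq:identity}, the claim holds in this case too.

A maxout layer is now computed by one stage that evaluates its $mTp$ affine
functions, followed by the eight stages of all its neurons in parallel. For the
first layer, the initial affine map of the program takes the place of the first of
these nine stages. We obtain a program for $f$ with $9D-1$ stages, size $\cO(W)$,
$d_0,H_0=\cO(mTp)$ and $r_0=\cO(mTp\min\{p,\bar\omega\})$.
Lemma~\ref{lem:compile} gives the required $\N_H$. Stopping the tournament after
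$\tau$ rounds gives the depth stated in Remark~\ref{rem:depth}.

\medskip\noindent\textbf{(2) Softmax Case.}
Disregarding coordinates that are not read again, the program is a composition of
finitely many maps $\Phi$. Each is the initial affine map, a stage without gates, or
a parallel application of Lemma~\ref{lem:max} together with copies. Each such $\Phi$
is globally Lipschitz. By Lemma~\ref{lem:compile}, $\N_S^\lambda$ is the composition
of perturbed maps $\Phi^\lambda$. Lemma~\ref{lem:max} handles change (ii), and
\eqref{eq:g} handles changes (i) and (iii), so for all $\bm z$ and $\lambda\ge1$,
\[
\|\Phi^\lambda(\bm z)-\Phi(\bm z)\|
\le C(f)\bigl(\lambda^{-1}+e^{-\lambda}\|\bm z\|\bigr).
\]
By induction, all intermediate vectors in both compositions have norm at most
$C(f)(1+\|X\|)$. If $\bm z'$ and $\bm z$ are the perturbed and exact inputs to
$\Phi$, then
\[
\|\Phi^\lambda(\bm z')-\Phi(\bm z)\|
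\le\|\Phi^\lambda(\bm z')-\Phi(\bm z')\|+\mathrm{Lip}(\Phi)\,\|\bm z'-\bm z\|.
\]
A second induction, with $e^{-\lambda}\le\lambda^{-1}$, yields~\eqref{eq:softerr}.
\eop

\section{Proof of Theorem~\ref{thm:soft}}

We need a replacement for Lemma~\ref{lem:max} that uses no gates. For
$\bm z\in\R^s$ and $C\ge2$, with $E_j$ as in~\eqref{eq:excess}, define
\[
\begin{aligned}
q_{ij}&=\sum_{h<i}(2CE_i-E_h)_++(2CE_j-E_i)_++\sum_{h<j}(2E_i-CE_h)_+ ,\\
F_C(\bm z)&=z_1+\sum_{i<j}(z_j-z_i-q_{ij})_+ .
\end{aligned}
\]
The penalties $q_{ij}$ are designed to keep only the steps of a chain that starts at
index $1$ and moves each time to the first index whose $E$ is much smaller.

\begin{lem}\label{lem:chain}
We have $F_C(\bm z)\le\max(\bm z)$ for all $\bm z$. Equality holds if no ratio
$E_h/E_i$ with $E_h,E_i>0$ lies in the interval $(C/2,C^2)$.
\end{lem}

\prf
Note that $z_j-z_i\le E_i$, and that $E_h>E_i$ implies $z_h<z_i$. Call a pair $i<j$
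\emph{active} if $z_j-z_i>q_{ij}$. For an active pair, every term of $q_{ij}$ is less
than $E_i$, so
\[
\text{(a) } E_h>CE_i\ \text{ for } h<i,\qquad
\text{(b) } CE_j<E_i,\qquad
\text{(c) } CE_h>E_i\ \text{ for } h<j .
\]
By (b) and (c), $j$ is determined by $i$. By (a), $z_h\le z_i$ for all $h\le i$.
Let $(i,j)$ and $(i',j')$ be active with $i<i'$. Property (a) of the second pair
gives $E_i>CE_{i'}$, so property (c) of the first forces $j\le i'$. Hence
$z_j\le z_{i'}$. Ordering the active pairs by their first index, we get
\[
z_1\le z_{i_1}<z_{j_1}\le z_{i_2}<z_{j_2}\le\dots\le\max(\bm z).
\]
Each active pair contributes at most $z_j-z_i$, and the others contribute zero.
This proves the inequality.

Now assume the condition on the ratios. Call $i$ \emph{good} if $E_h\ge2CE_i$ for all
$h<i$; the index $1$ is good. Let $i$ be good with $E_i>0$, and let $j$ be the first
index with $CE_j<2E_i$. It exists because maximizers have $E=0$. Also $j>i$, since
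$CE_h\ge2E_i$ for $h\le i$. Either $E_j=0$ or $E_i/E_j>C/2$, so by assumption
$E_i\ge C^2E_j$. For every $h<j$ we then have
\[
E_h\ge2E_i/C\ge2CE_j .
\]
Thus $j$ is good. The first sum in $q_{ij}$ vanishes because $i$ is good, the middle
term because $j$ is good, and the last sum by the choice of $j$. So the pair $(i,j)$
contributes at least $z_j-z_i$. Starting at $i=1$ and repeating, we reach a
maximizer, and the contributions telescope to give $F_C(\bm z)\ge\max(\bm z)$.
\eop

\begin{lem}\label{lem:scales}
Let $\bm z:\R^w\to\R^s$ be CPWL and $\omega=w+1$. There are constants
$C_1,\dots,C_\omega\ge2$ such that
\[
\max(\bm z(\bm x))=\max_{\nu\in[\omega]}F_{C_\nu}(\bm z(\bm x))
\qquad\text{for all }\bm x\in\R^w .
\]
Consequently, $\max(\bm z(\bm x))$ is computed from $\bm z(\bm x)$ by
$3+\lceil\log_2\omega\rceil$ stages without gates, of size $\cO(\omega s^3)$.
\end{lem}

\prf
The $E_j$ are CPWL functions of $\bm x$. Let $\mathcal A$ be a finite set containing
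all their pieces. Affine functions on $\R^w$ form a space of dimension $\omega$, so
each tuple $(A_0,\dots,A_\omega)\in\mathcal A^{\omega+1}$ satisfies a relation
$A_l=\sum_{i<l}\mu_iA_i$ for some $l$, where the sum may be empty. Fix one relation
for each tuple, and let $\Gamma_0\ge1$ bound all the sums $\sum_i|\mu_i|$. Then no
tuple and no $\bm x$ satisfy
\begin{equation}\label{eq:nochain}
A_0(\bm x)>0,\qquad A_l(\bm x)>\Gamma_0A_{l-1}(\bm x)\quad\text{for all }l\in[\omega].
\end{equation}
Indeed, the values would be positive and increasing, and the relation would give
either $A_0(\bm x)=0$ or $A_l(\bm x)\le\Gamma_0A_{l-1}(\bm x)$.

For $\nu\in[\omega]$, put $C_\nu=2\Gamma_{\nu-1}^{\,s}$ and $\Gamma_\nu=C_\nu^2$.
Fix $\bm x$, sort the positive values among the $E_j$ increasingly, and consider the
ratios of consecutive values. At most $\omega-1$ of these ratios exceed $\Gamma_0$.
Otherwise the smallest value, followed by the numerators of $\omega$ such ratios,
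would satisfy~\eqref{eq:nochain}. So one of the $\omega$ disjoint intervals
$(\Gamma_{\nu-1},\Gamma_\nu]$ contains no consecutive ratio.

Any ratio $E_h/E_i>1$ of positive values is a product of fewer than $s$ consecutive
ratios, each at least $1$. For this $\nu$, it is therefore either at most
$\Gamma_{\nu-1}^{\,s}=C_\nu/2$ or greater than $\Gamma_\nu=C_\nu^2$.
By Lemma~\ref{lem:chain}, $F_{C_\nu}$ equals the maximum at $\bm x$, and no other
$F_{C_{\nu'}}$ exceeds it.

For each $\nu$, three stages compute the $E_j$, the $q_{ij}$ and $F_{C_\nu}$, with
size $\cO(s^3)$. A binary tree based on $\max\{a,b\}=a+(b-a)_+$ takes the final
maximum in $\lceil\log_2\omega\rceil$ stages of total size $\cO(\omega)$.
\eop

\prfof{Theorem~\ref{thm:soft}}
Consider one neuron, with its values $a_1,\dots,a_p$ in the state. If
$p\le\omega^{15}$, a binary tree computes their maximum with size $\cO(p)$ in
$\lceil\log_2p\rceil=\cO(\log\min\{p,\omega\})$ stages.

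Let $p>\omega^{15}$. By Lemma~\ref{lem:sample}, we need stages 5 and 6 from the proof
of Theorem~\ref{thm:main}, which have no gates, and two maxima. Each maximum is over
$N=\cO(p^{3/4})$ CPWL functions of the input of the neuron. Compute it in six rounds
with groups of size at most $s=\lceil N^{1/6}\rceil$, applying
Lemma~\ref{lem:scales} to each group. The group maxima are again CPWL, so the lemma
applies in every round. One round has size
\[
\cO(\omega Ns^2)=\cO(\omega N^{4/3})=\cO(\omega p).
\]
There are $\cO(\log\omega)$ stages in all, and copying the $a_j$ through them costs
$\cO(p\log\omega)$.

Combining the neurons as before gives a program for $f$ without gates, with
$\cO(D\log\min\{p,\bar\omega\})$ stages and size $\cO(W)$. By
Lemma~\ref{lem:compile}, the associated softmax network computes
$X\mapsto g_\lambda(1)f(\kappa_\lambda X)$. Both scalars are positive. Dividing the
output projections of the first attention layer by $\kappa_\lambda$, and those of the
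last by $g_\lambda(1)$, gives a network equal to $f$.
\eop

\section{Proof of Corollary~\ref{cor:cpwl}}

Put $w=nT\ge2$. Let $F$ be a coordinate of $f$, with distinct pieces
$a_1,\dots,a_{N'}$, where $N'\le N$. For fixed $i$, removing the sets
$\{a_i=a_j\}$, $j\ne i$, from $\R^w$ leaves at most
$\sum_{l\le w}\binom{N-1}{l}\le N^w$ open convex cells. Within such a cell, the set
$\{F=a_i\}$ is closed, and so is its complement $\bigcup_{j\ne i}\{F=a_j\}$. Hence
$F=a_i$ on all of the cell or nowhere on it.

Collect the closures of the cells of the first kind, over all $i$. This gives
$Q\le N^{w+1}$ polyhedra. Their union is closed and contains every point at which the
pieces take distinct values, so it is $\R^w$. In particular, $F$ is Lipschitz.

Let $\Delta=\{\bm x:A_h(\bm x)\le0\text{ for all }h\}$ be one of these polyhedra,
given by fewer than $N$ affine inequalities, with $F=a_i$ on $\Delta$. Hoffman's
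error bound~\cite{hoffman} states that, for a nonempty polyhedron of this form,
$\operatorname{dist}(\bm x,\Delta)$ is at most a constant times
$\sum_h(A_h(\bm x))_+$ for all $\bm x$. Since $F-a_i$ is Lipschitz and vanishes on
$\Delta$, a large enough $M$ gives
\[
z_\Delta:=a_i-M\sum_h(A_h)_+\le F\quad\text{on }\R^w,
\]
with equality on $\Delta$. Therefore $F=\max_\Delta z_\Delta$.

One stage computes all the $z_\Delta$, with size $\cO(wNQ)$. Two rounds of
Lemma~\ref{lem:max}, the first with groups of size at most $\lceil Q^{1/3}\rceil$,
compute their maximum with size $\cO(Q^{4/3})$. As $w+2\le4(w+1)/3$, these five
stages have size $\cO(wN^{4(w+1)/3})$. Treat the $mT$ coordinates in parallel and
apply Lemma~\ref{lem:compile}. The softmax case of the proof of
Theorem~\ref{thm:main} applies unchanged.
\eop

\section{Proofs of Section~\ref{sec:lower}}

In this appendix, $w=mT$.

\prfof{Theorem~\ref{thm:lowP}}
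The real field with exponentiation is o-minimal~\cite{wilkie}. Its definable sets
therefore have a dimension with the following properties~\cite[Chapter~4]{vdd}.
Taking the image under a definable map does not increase it. Taking the closure
preserves it. The dimension of a finite union is the largest of the dimensions.
A nonempty open box in $\R^q$ has dimension $q$.

\emph{Transformers.}
Fix an integer $P$ and a finite set $Z$ of inputs. Let $\mathcal E$ be the set of
vectors $(\N(X))_{X\in Z}$ over all Transformers with $P(\N)\le P$. We may absorb
$\lambda$ into the query matrices. We may also delete all blocks, heads, head
coordinates, hidden units and embedding coordinates that involve no nonzero
parameter, after which $L,d,k,H,r\le P$. Finitely many architectures and supports
remain. For each, the vector of values is a definable function of at most $P$
parameters. Thus the closure of $\mathcal E$, and every linear image of that closure,
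has dimension at most $P$.

If the theorem fails, then for $P=\lceil W/100\rceil-1$ and every finite
$Z\subset\Omega$, the closure of $\mathcal E$ contains $(f(X))_{X\in Z}$ for all
$f\in\M$. To reach a contradiction, we give a subfamily of $\M$ parametrized by an
open box of dimension at least $W/100$, such that some linear image of
$(f(X))_{X\in Z}$ is an injective affine function of the parameters. Since $\M$ is
invariant under invertible affine changes of the input, and such a change moves any
finite set into $\Omega$, we may choose $Z$ anywhere.

Write $W=W_1+W_2$, with $W_1=wp(nT+1)$ and $W_2=(D-1)wp(w+1)$. Let $t$ and $y$ be the
first two input coordinates, and put $\ell_j(t)=2jt-j^2$. For distinct integers $i,j$
and $|t-j|\le\frac14$,
\begin{equation}\label{eq:margin}
\ell_j(t)-\ell_i(t)=(t-i)^2-(t-j)^2\ge\tfrac12 .
\end{equation}

\emph{The first layer.}
Let its $i$-th neuron be $\max_{j\in[p]}(\ell_j(t)+A_{ij}(X))$, with $A_{ij}$ affine,
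and let the later layers be the identity. For each $j\in[p]$, put into $Z$ a set of
$nT+1$ affinely independent points with $|t-j|\le\frac14$. If the coefficients of the
$A_{ij}$ are small, then by~\eqref{eq:margin} the $j$-th argument is the largest at
these points. The values on $Z$ are then an injective affine function of these $W_1$
coefficients.

\emph{The later layers.}
Let $D\ge2$ and $u=\lfloor(w-3)/2\rfloor$. As $w\ge5$, we have $u\ge w/6$. For
$j\in[p-1]$ and $0\le l\le u+1$, put $t_{jl}=j+l/(4u+4)$. For $l\in[u]$, define
\[
\varphi_l(t)=\sum_{j=1}^{p-1}(t-t_{jl})_+ .
\]
This function is convex with $p$ pieces, so it is a rank-$p$ neuron. Suppose
$\sum_lc_l\varphi_l$ vanishes at $t_{j0},\dots,t_{j,u+1}$ for some $j$. It is affine
between consecutive points, so it vanishes on $[j,j+\frac14]$. Its slope jumps by
$c_l$ at $t_{jl}$, and hence all $c_l$ are zero.

For $\nu\in[(D-1)u]$, define
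\[
h_\nu=\max\Bigl\{0,\ \max_{j\in[p-1]}\Bigl[\ell_j(t)
+\sum_{l=1}^uc_{\nu jl}\varphi_l(t)+M\bigl(y-\nu+\tfrac12\bigr)\Bigr]\Bigr\}.
\]
The first layer computes $t$, $y$ and the $\varphi_l$. Each later layer copies these,
computes $u$ new functions $h_\nu$, and keeps the sum of all earlier $h_\nu$ in one
neuron. This uses $2u+3\le w$ neurons of rank $p$, and $\sum_\nu h_\nu$ is a fixed
linear function of the output.

Let $Z$ consist of the points with $t\in\{t_{jl}\}$, $y\in[(D-1)u]$, and all other
coordinates zero. Fix $M$ large and take the $c_{\nu jl}$ small.
By~\eqref{eq:margin}, at a point of $Z$ with $t\in[j,j+\frac14]$,
\[
\sum_\nu h_\nu=\sum_{\nu\le y}\Bigl[\ell_j(t)+\sum_{l=1}^uc_{\nu jl}\varphi_l(t)
+M\bigl(y-\nu+\tfrac12\bigr)\Bigr].
\]
This is affine in the $c_{\nu jl}$. It is also injective: differences in $y$ separate
the indices $\nu$, and the independence of the $\varphi_l$ shown above then determines
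the coefficients. Their number is
\[
(D-1)u^2(p-1)\ge\frac{(D-1)w^2p}{72}\ge\frac{W_2}{87}.
\]
One of the two families has at least $\max\{W_1,W_2/87\}\ge W/88$ parameters, which
gives the contradiction.
\eop

\prfof{Theorem~\ref{thm:lowL}}
\emph{The target.}
The function
\[
\zeta(t)=Kt+2K\sum_{i=1}^{K-1}(-1)^i(t-i/K)_+
\]
maps each interval $[i/K,(i+1)/K]$, $0\le i<K$, affinely onto $[0,1]$. The sum has
$\lfloor w/2\rfloor(p-1)$ terms of each sign. Split the terms of each sign into groups
of $p-1$, and attach $Kt$ to a positive group. Up to sign, each group is convex with
$p$ pieces. So $\zeta$ is a signed sum of at most $w$ rank-$p$ neurons. Each layer can
form this sum from the preceding layer within its affine functions. We obtain
$f\in\M$ such that a linear function of $f(X)$ is the $D$-fold iterate of $\zeta$ at
$t=X_{11}$. This iterate has $K^D$ linear regions on $[0,1]$.

\emph{The Transformer.}
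Let $X_{11}=t$ range over $(0,1)$, with all other entries zero. We maintain a finite
set of cut points such that all entries of the current layer are affine in $t$ on
each open interval between them. After the embedding there is one interval.

Suppose block $\ell$ has $P_\ell$ nonzero parameters. At most $P_\ell$ heads and
$P_\ell$ hidden units affect its output. On a current interval, the attention matrix
of a head is determined by the signs of $(T+1)\binom{T+1}{2}$ score differences. Each
is a polynomial in $t$ of degree at most two, and we cut at the roots of those that
are not identically zero. This adds at most $(T+1)^3P_\ell$ points to the interval.
Between them all attention matrices are constant, so the attention output is affine.
The feedforward layer then adds at most $(T+1)P_\ell$ points to each new interval.
By the inequality of arithmetic and geometric means, the final number of intervals is
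at most
\[
\prod_{\ell=1}^L\bigl(1+(T+1)^3P_\ell\bigr)^2
\le\Bigl(1+\frac{(T+1)^3P}{L}\Bigr)^{2L}.
\]
Every breakpoint of the iterate of $\zeta$ must be a cut point, which
proves~\eqref{eq:regions}.

\emph{The consequence.}
We have $K\ge3$ and $K\ge wp/3$, so $T+1\le wp\le K^2$. Suppose $P\le D(wp)^\gamma$
and $\eta:=L/D\le1$. Then $1+(T+1)^3P/L\le K^{7+2\gamma}/\eta$. Taking logarithms
in~\eqref{eq:regions} and using $\ln K\ge1$, we get
\[
1\le2\eta\bigl(7+2\gamma+\ln(1/\eta)\bigr).
\]
The right side tends to zero with $\eta$, so $\eta\ge c(\gamma)>0$.
\eop

\end{appendices}

\end{document}
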